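# A lateral inhibition neural network whose ground states are ordered maps of closed manifolds in dimension two and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kohonen learning in which the winner-takes-all step is replaced by a field of binary neurons with a Mexican hat interaction. The field and the stimulus space are diffeomorphic closed manifolds of dimension $d\ge2$, and the stimuli have any smooth positive density. Each neuron adapts the centre and, within sufficiently wide bounds, the shape of its receptive field. For a suitable bias and weak inputs we prove that the states of minimal energy approach bi-Lipschitz homeomorphisms as the interaction range tends to zero, and we compute the magnification factor. For uniform stimuli on a scaled copy of the field no adaptation of shape is needed. From any initial weights, a large finite network with weakly noisy batch learning spends most of its time, in the long run, near such maps.

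The Kohonen algorithm [1] first selects a winning neuron by a global comparison and then adapts a cluster of neurons around it. Krekelberg and Kok [2] gave conditions under which a one-dimensional lateral inhibition field of Amari's type [3] performs the first phase for a restricted class of inputs. They left open whether an ordering proof can be given for the resulting self-organising network.

The classical ordering proofs for the algorithm itself [4, 5] concern chains of neurons. In higher dimensions a state with monotone coordinates can be reached in some settings, but order can also be lost again [6, 7]. For neural fields, Takeuchi and Amari [8] determined when the ordered map of a one-dimensional field is locally stable, and [9] gives stability conditions for a related model. The algorithm has no energy function [5], although variants with a modified winner do [10].

In this paper we use the energy supplied by the lateral inhibition phase and prove that its global minima are ordered (Theorem 7). As far as we know, this is the first ordering theorem for such a network that covers all closed manifolds of dimension $d\ge2$ and all smooth positive densities. The reason for the order is geometric. Inhibition makes the active regions round, learning makes the receptive fields round, and round bodies of comparable size cannot be fitted together along a tear in the map. Intervals can, and the theorem fails for $d=1$.

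The neurons form a smooth Riemannian manifold $X$, and the stimuli form a smooth submanifold $Y\subset\mathbb R^n$. Both are compact, connected, without boundary and of dimension $d$. Stimuli $\xi$ have a smooth probability density $p>0$ on $Y$. The field equation is

$$\tau\frac{\partial u(x,t)}{\partial t}=-u(x,t)+\sigma^{-d}\int_X w\Big(\frac{\operatorname{dist}(x,x')}{\sigma}\Big)\mathcal H[u(x',t)]\,dx'+h+s(x,\xi),$$

with step function $\mathcal H$, bias $h$, input $s$ and interaction range $\sigma$. Throughout, $\sigma$ is small, $c$ and $C$ are positive constants independent of $\sigma$, and all sets and maps are measurable. We write $B(x,t)$ for a geodesic ball, $|S|_\sigma=\sigma^{-d}\operatorname{vol}S$, and $\omega$ for the volume of the unit ball of $\mathbb R^d$.

The interaction $w$ is smooth on $[0,\infty)$, with $w(0)>0$ and a finite limit $w_\infty<0$. We assume that for some $t_0\in(0,\infty]$ we have $w'<0$ and $w>w_\infty$ on $(0,t_0)$, and $w\le w_\infty$ beyond $t_0$. This includes the difference-of-gaussians with a negative constant used in [2]. Put $k=(w-w_\infty)_+$ and $\tilde w=k+w_\infty\ge w$.

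We begin with the field without inputs. For a ball $B\subset\mathbb R^d$ with centre $0$, radius $\rho$ and volume $v=\omega\rho^d$, and a unit vector $e$, let

$$\varphi(v)=\tfrac12\int_B\int_B\tilde w(|z-z'|)\,dz\,dz',\qquad W(\rho)=\int_B\tilde w(|z-\rho e|)\,dz .$$

Then $\varphi'(v)=W(\rho)$. Differentiating once more shows that $\varphi''(v)$ is the mean of $\tilde w(\rho|z-e|)(1-z\cdot e)$ over unit vectors $z$. Hence $\varphi''$ decreases from $w(0)$ to $w_\infty$, and $W_*=\max_v\varphi(v)/v$ is positive.

For a bias $g>-W_*$ the function $\varphi(v)+gv$ has a positive maximum $\Phi(g)$. It is attained only at the largest zero of the concave function $\varphi'+g$, where $\varphi''<0$. Let $R(g)$ be the corresponding radius. It satisfies Amari's condition $W(R)+g=0$. The *admissible biases* form the open interval

$$I=\{g>-W_*:\ 2R(g)<t_0\},$$

on which $R$ is smooth. This interval is non-empty if $t_0=\infty$. For fixed $k$ it is also non-empty when $|w_\infty|$ is close enough to $k(0)$, because $W(\rho)\ge0$ then forces $\rho$ to be small.

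We need the Riesz rearrangement inequality and its stability, due to Christ [11], in the form given in [12, Theorem 1].

**Theorem 1** *Let $S\subset\mathbb R^d$ have the same volume as a ball $S^*$ of radius $\rho$, and let $P_t(S)=\operatorname{vol}\{(z,z')\in S\times S:|z-z'|<t\}$. Then $P_t(S)\le P_t(S^*)$ for all $t>0$. For $\rho/2\le t\le\rho$,*

$$P_t(S^*)-P_t(S)\ge c_d\inf_a\big(\operatorname{vol}(S\triangle(S^*+a))\big)^2 .$$

For an active region $S\subset X$ define

$$G_g(S)=\tfrac12\sigma^{-2d}\int_S\int_S w\big(\operatorname{dist}(x,x')/\sigma\big)\,dx\,dx'+g|S|_\sigma .$$

Thus $-G_g$ is the Hopfield energy [13] of the field with bias $g$ and no input.

**Lemma 2** *Let $g$ range over a compact subset of $I$. There is a constant $T$ for which the following hold.*

*(a) For every $S$ there is a point $\hat x$ with $G_g(S)\le\Phi(g)+C\sigma^2-c\,|S\setminus B(\hat x,T\sigma)|_\sigma$.*

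*(b) If $G_g(S)\ge\Phi(g)-o(1)$ along a sequence of $(\sigma,g,S)$ with $\sigma\to0$, then $S$ differs from a ball of radius $\sigma R(g)$ by volume $o(\sigma^d)$.*

*(c) If $S$ lies between concentric balls of radii $\sigma R(g)\pm O(\sigma^2)$, then $G_g(S)=\Phi(g)+O(\sigma^2)$.*

**Proof** Let $\tilde G_g\ge G_g$ be the functional with $\tilde w$ in place of $w$. We prove (a) and (b) for $\tilde G_g$. Let $\Gamma_g$ be its analogue in $\mathbb R^d$ with $\sigma=1$. If $S'\subset\mathbb R^d$ and the ball $S^*$ both have volume $v$, then

$$\Gamma_g(S')=\varphi(v)+gv-\tfrac12\int_0^{t_0}|w'(t)|\big(P_t(S^*)-P_t(S')\big)\,dt\le\Phi(g).\tag{1}$$

Since $k(t)\le|w_\infty|/2$ for large $t$, we also have

$$\tilde G_g(S)\le C|S|_\sigma-\tfrac14|w_\infty|\,|S|_\sigma^2.\tag{2}$$

(b) By (2), $|S|_\sigma$ is bounded. Embed $X$ smoothly in a Euclidean space and cut $S$ into pieces by a randomly shifted cubic grid of side $\sqrt\sigma$. Two points at distance at most $\sigma^{3/4}$ are separated with probability $O(\sigma^{1/4})$. For more distant points $k\le k(\sigma^{-1/4})=o(1)$. So for some position of the grid, pairs from different pieces contribute $o(1)$ to the $k$-part of $\tilde G_g(S)$.

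Map each piece to $\mathbb R^d$ by normal coordinates, which distort distances and volumes by a factor $1+o(1)$. Magnify by $1/\sigma$ and place the images more than $2R(g)$ apart. Since $k$ is continuous, non-negative and vanishes at infinity, their union $S'$ satisfies $\Gamma_g(S')\ge\tilde G_g(S)-o(1)$. By (1) and the uniqueness of the optimal volume, $\operatorname{vol}S'=\omega R(g)^d+o(1)$. By (1) and Theorem 1, $S'$ then differs by $o(1)$ from a ball of radius $R(g)$. This ball meets only one of the images, and mapping it back proves (b).

(a) Let $\eta>0$ be a small constant. By (b) there is $c_1>0$ such that, for small $\sigma$, either $\tilde G_g(S)\le\Phi(g)-c_1$, or $|S\triangle B|_\sigma\le\eta$ for some $B=B(\hat x,\sigma R)$, where $R=R(g)$. In the first case (2) gives $\tilde G_g(S)\le\Phi(g)-c|S|_\sigma$, and any $\hat x$ will do.

In the second case, $W(R)+g=0$ gives

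$$g+w_\infty\omega R^d=-\int_{|z|<R}k(|z-Re|)\,dz\le-3c .$$

For large $T$, a neuron outside $B(\hat x,T\sigma)$ therefore receives from the bias and from $B$ a total of at most $g+(w_\infty+k(T-R))|B|_\sigma\le-2c$. The set $S\triangle B$ changes this by $O(\eta)$. So for small $\eta$, deleting the part of $S$ outside $B(\hat x,T\sigma)$ increases $\tilde G_g$ by at least $c|S\setminus B(\hat x,T\sigma)|_\sigma$. On what remains, normal coordinates distort distances and volumes by $1+O(\sigma^2)$. By (1) its value is at most $\Phi(g)+C\sigma^2$.

(c) Since $2R<t_0$, we have $G_g(S)=\Gamma_g(S')+O(\sigma^2)$, where $S'$ is the magnified image of $S$ in normal coordinates. Expand $\Gamma_g(S')$ around the ball of radius $R$. The two sets differ within a shell of volume $O(\sigma)$, so the quadratic term is $O(\sigma^2)$. So is the linear term, because the total input from the bias and the ball is Lipschitz and vanishes on the rim. $\square$

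Next we add inputs and learning. A neuron has weights $\theta=(m,\Lambda)$ and receives the input

$$s_\theta(\xi)=-\kappa\sigma^{-2}(\xi-m)^{\mathsf T}\Lambda(\xi-m),\qquad\kappa>0,$$

so that $s(x,\xi)=s_{\theta(x)}(\xi)$. The centre $m$ lies in a fixed closed ball containing $Y$. The shape $\Lambda$ is a symmetric positive definite matrix whose eigenvalues are at most $L$ and whose $d$ smallest eigenvalues have product at least $1$. These weights form a compact set $\Theta$. For $L=1$ the matrix $\Lambda$ is the identity, which gives Kohonen's Euclidean matching. The idea of letting each neuron learn its own metric is taken from [14, 15].

A *state* consists of weights $\theta:X\to\Theta$ and the set $A\subset X\times Y$ of pairs $(x,\xi)$ for which $x$ responds to $\xi$. The slice $A_\xi\subset X$ is the active region of $\xi$, and the slice $A^x\subset Y$ is the receptive field of $x$. The energy of a state is the mean Hopfield energy of the field:

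$$E(A,\theta)=-\int_Y\Big[G_h(A_\xi)+\sigma^{-d}\int_{A_\xi}s(x,\xi)\,dx\Big]p(\xi)\,d\xi .$$

Both phases of learning decrease $E$. Relaxation of the field does so for fixed weights. For fixed $A$, the best $m(x)$ is the mean of the stimuli in $A^x$, which is Kohonen's batch rule with the active region as neighbourhood. The best $\Lambda(x)$ depends only on the covariance of these stimuli.

To analyse $E$ we divide the bias between the field and the individual neurons. For $r_0>0$ define functions on $Y$ by

$$r=r_0\,p^{-1/(d+2)},\qquad b=\kappa r^2,\qquad g=h-b,\qquad\rho=R(g),\qquad\nu=(\rho/r)^d .$$

We call $(h,\kappa)$ *tuned* if $r_0$ can be chosen so that $g$ takes its values in $I$ and $\int_Y\nu\,d\xi=\operatorname{vol}X$. *Every $h\in I$ is tuned with all sufficiently small $\kappa$.* Indeed, for $\kappa=0$ the integral is a positive multiple of $r_0^{-d}$, so it lies above $\operatorname{vol}X$ at one value of $r_0$ and below it at another. This persists for small $\kappa$, and the intermediate value theorem applies.

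From now on $(h,\kappa)$ is tuned and $L$ is fixed. Fubini's theorem gives

$$E=-\int_Y G_{g(\xi)}(A_\xi)\,p\,d\xi-\int_X J_{\theta(x)}(A^x)\,dx,\qquad J_\theta(Z)=\sigma^{-d}\int_Z(b+s_\theta)\,p\,d\xi.\tag{3}$$

The choice of $b$ makes all parts of $Y$ equally rewarding for a neuron. The common reward is $V=2\omega\kappa r_0^{d+2}/(d+2)$.

**Lemma 3** *For $\theta=(m,\Lambda)\in\Theta$ write $\|z\|^2=z^{\mathsf T}\Lambda z$, and let $y$ maximise $s_\theta$ on $Y$. Let $D$ be the ellipsoid $\{\|z\|<r(y)\}$ in the tangent space of $Y$ at $y$. There is a constant $T$ for which the following hold.*

*(a) For every $Z\subset Y$ we have $J_\theta(Z)\le V+C\sigma^2-c\,|Z\setminus B(y,T\sigma)|_\sigma$.*

*(b) If $J_\theta(Z)\ge V-o(1)$ along a sequence of $(\sigma,\theta,Z)$ with $\sigma\to0$, then $|m-y|=o(\sigma)$ and $|Z|_\sigma=\omega r(y)^d+o(1)$. Moreover $Z$ differs by volume $o(\sigma^d)$ both from $\exp_y(\sigma D)$ and from $\{b+s_\theta>0\}$.*

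*(c) Suppose that $m\in Y$, that $\Lambda$ restricted to the tangent space at $m$ has determinant $1$, and that $Z$ lies between the sets $\exp_m(\sigma(1\pm O(\sigma))D)$. Then $J_\theta(Z)=V+O(\sigma^2)$.*

**Proof** The norms $\|\cdot\|$ are uniformly equivalent to the Euclidean norm, and $\|\xi-y\|\le2\|\xi-m\|$ for $\xi\in Y$. Choose $T$ so large that $b+s_\theta\le-1$ outside $B(y,T\sigma)$ and $D\subset\{|z|<T/2\}$.

Put $\mu=\|m-y\|/\sigma$. The vector $\Lambda(m-y)$ is normal to $Y$ at $y$. For $\xi\in B(y,T\sigma)$ the normal component of $\xi-y$ is $O(\sigma^2)$. Hence on this ball

$$s_\theta=s_{(y,\Lambda)}-\kappa\mu^2+O(\sigma\mu)\le s_{(y,\Lambda)}-\tfrac12\kappa\mu^2+C\sigma^2.\tag{4}$$

Write $\xi=\exp_y(\sigma z)$. Then $\xi-y=\sigma z+\sigma^2Q(z)+O(\sigma^3)$ with $Q$ homogeneous quadratic, and $d\xi=\sigma^d(1+O(\sigma^2))\,dz$. Taylor expansion gives

$$(b+s_{(y,\Lambda)})\,p=F_0(z)+\sigma F_1(z)+O(\sigma^2),\qquad F_0(z)=\kappa p(y)\big(r(y)^2-\|z\|^2\big),$$

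where $F_1$ is an odd polynomial with bounded coefficients. If $Z'$ represents $Z\cap B(y,T\sigma)$ in the coordinate $z$, then

$$J_\theta(Z)\le\int_{Z'}(F_0+\sigma F_1)\,dz-c\mu^2\operatorname{vol}Z'-c\,|Z\setminus B(y,T\sigma)|_\sigma+C\sigma^2.\tag{5}$$

Let $\lambda$ be the determinant of $\Lambda$ restricted to the tangent space. By interlacing of eigenvalues $\lambda\ge1$. Since $p\,r^{d+2}=r_0^{d+2}$, we have $\int_DF_0=V/\sqrt\lambda$.

(a) The integral in (5) is at most that of $(F_0+\sigma F_1)_+$ over $|z|<T$. Because $F_0$ is even and $F_1$ is odd, we may replace this integrand by $\frac12[(F_0+\sigma F_1)_++(F_0-\sigma F_1)_+]$. The new integrand equals $(F_0)_+$ except where $|F_0|\le C\sigma$. That set has volume $O(\sigma)$, and the difference on it is $O(\sigma)$. So the integral is at most $V+C\sigma^2$.

(b) The integral in (5) equals $V/\sqrt\lambda-\int_{Z'\triangle D}|F_0|+O(\sigma)$. Hence $\lambda\to1$, $\operatorname{vol}(Z'\triangle D)\to0$ and $|Z\setminus B(y,T\sigma)|_\sigma\to0$, and then also $\mu\to0$. By (4), $(b+s_\theta)p=F_0+o(1)$ uniformly on the ball, which gives the last assertion.

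(c) Here $y=m$ and $J_\theta(Z)=\int_{Z'}(F_0+\sigma F_1)+O(\sigma^2)$. Replacing $Z'$ by $D$ changes this by $O(\sigma^2)$, and $\int_DF_1=0$. $\square$

These lemmas concern one stimulus or one neuron at a time. They do not say that neighbouring neurons prefer neighbouring stimuli. We now show that this follows from roundness alone.

**Definition 4** *A subset of $X$ or $Y$ is $K$-round if it is the image, under an exponential map, of a centred ellipsoid with semi-axes in $[\sigma/K,K\sigma]$. A sequence of sets $A\subset X\times Y$, with $\sigma\to0$, is $K$-round if there are maps $\hat x:Y\to X$ and $\hat\xi:X\to Y$, depending on $\sigma$, such that:*

*(i) $\operatorname{dist}(x,\hat x(\xi))\le K\sigma$ and $\operatorname{dist}(\xi,\hat\xi(x))\le K\sigma$ for all $(x,\xi)\in A$;*

*(ii) apart from exceptional sets of stimuli and neurons of volume $o(\sigma)$, every $A_\xi$ and every $A^x$ differs from a $K$-round set by volume $o(\sigma^d)$, uniformly.*

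**Lemma 5** *Let $d\ge2$ and let $D,D'\subset\mathbb R^d$ be ellipsoids with semi-axes in $[1/K,K]$. For every vector $\zeta$,*

$$\operatorname{vol}\{x\in D\setminus D':\ x+\zeta\in D'\setminus D\}\le C(K,d)\,|\zeta|^{3/2}.$$

**Proof** Let $\zeta$ point upwards along the last axis and write $x=(z,t)$. Let $f(z)$ be the top of $D$ and $f_1(z)$ the bottom of $D'$ over $z$. If $x$ is in the set, both numbers lie in $[t,t+|\zeta|]$. So $|f_1(z)-f(z)|\le|\zeta|$, and $t$ is confined to an interval of length $|\zeta|$.

All principal curvatures of the ellipsoids are at least $K^{-3}$. Therefore $f_1-f$ has second derivative at least $2K^{-3}$ along every line in the interior of its domain, which is convex and bounded. On each line the set $|f_1-f|\le|\zeta|$ thus has length at most $C|\zeta|^{1/2}$. Integration over the remaining $d-2$ coordinates proves the bound. $\square$

The exponent $3/2$ exceeds $1$, so we gain by dividing a displacement into many small steps. The same principle underlies the criteria for constant functions in [16]. The later passage from few defects to a limit without tears is in the spirit of [17].

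**Theorem 6** *Let $d\ge2$. Every $K$-round sequence has a subsequence along which $\int_X\operatorname{dist}(\hat\xi(x),\Psi(x))\,dx\to0$, where $\Psi:X\to Y$ is a homeomorphism. Both $\Psi$ and $\Psi^{-1}$ are Lipschitz, with constants depending only on $X$, $Y$ and $K$.*

**Proof** By (i), all slices have volume at most $C\sigma^d$. Call the non-exceptional stimuli *regular*. Their active regions have volume at least $c\sigma^d$. The pairs in $A$ with an exceptional stimulus have measure $o(\sigma^{d+1})$. By (ii) and Markov's inequality, all neurons outside a set of volume $o(\sigma)$ therefore respond to a volume of at least $c\sigma^d$ of regular stimuli. Call these neurons *regular* too.

Cover $X$ by finitely many open coordinate cubes $U$, each with closure inside its chart, and work in one of them. In these coordinates a $K$-round set differs by volume $o(\sigma^d)$ from an ellipsoid with semi-axes comparable to $\sigma$. Cover $U$ by a grid of cubes $q$ of side $\sigma$. Let $q^*$ be the concentric cube of side $M\sigma$, where $M$ is fixed so that $q^*$ contains all points within distance $2K\sigma$ of $q$ and of its neighbours.

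Let $N\ge2$ be an integer, to be fixed below. Until then the constants $C$ do not depend on $N$. Call $q$ *sound* if the irregular neurons fill at most $N^{-2}\sigma^d$ of $q^*$. Only $o(\sigma^{1-d})$ cubes are not sound.

First we show that $\hat\xi$ varies little near a sound cube $q$. Let $Z$ be the set of regular stimuli with $\hat x(\xi)$ within $K\sigma$ of $q^*$. Their active regions all lie in one set of volume $C\sigma^d$. Fubini's theorem gives $c\sigma^d\operatorname{vol}Z\le C\sigma^{2d}$, so $\operatorname{vol}Z\le C\sigma^d$.

Fix $\zeta$ with $|\zeta|\le\sqrt d\,M\sigma/N$. Say that $x$ *jumps* if $x$ and $x+\zeta$ lie in $q^*$ and $\operatorname{dist}(\hat\xi(x),\hat\xi(x+\zeta))>2K\sigma$. By (i) the receptive fields of these two neurons are then disjoint. If both neurons are regular, a set of pairs $(\xi,\xi')\in Z\times Z$ of measure at least $c^2\sigma^{2d}$ satisfies

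$$x\in A_\xi\setminus A_{\xi'},\qquad x+\zeta\in A_{\xi'}\setminus A_\xi .$$

For a fixed pair, (ii) and Lemma 5 show that this happens for a set of $x$ of volume at most $(CN^{-3/2}+o(1))\sigma^d$. Integrate over $Z\times Z$, divide by $c^2\sigma^{2d}$, and add $2N^{-2}\sigma^d$ for the irregular neurons. It follows that the jumping points have volume at most $(CN^{-3/2}+o(1))\sigma^d$.

Now divide the segment between $x,x'\in q^*$ into $N$ equal steps. If $\operatorname{dist}(\hat\xi(x),\hat\xi(x'))>2KN\sigma$, one of the steps is a jump. Apply the previous bound to each step with $x'-x$ fixed, and then integrate over $x'-x$. Such pairs are seen to have measure at most $(CN^{-1/2}+o(1))\sigma^{2d}$. Hence there is a point $\xi_q\in Y$ with

$$\operatorname{vol}\{x'\in q^*:\operatorname{dist}(\hat\xi(x'),\xi_q)>2KN\sigma\}\le(CN^{-1/2}+o(1))\,\sigma^d.\tag{6}$$

Fix $N$ so that, for small $\sigma$, this is less than the volume of the active region of any regular stimulus.

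Let $x$ be a regular neuron in $q$ or in a neighbouring cube, and take a regular $\xi\in A^x$. Then $A_\xi\subset q^*$ contains a point $x'$ outside the set in (6). Both $x$ and $x'$ respond to $\xi$, so (i) gives

$$\operatorname{dist}(\hat\xi(x),\xi_q)\le2K(N+1)\sigma .$$

Every sound cube contains a regular neuron. Therefore $\operatorname{dist}(\xi_q,\xi_{q'})\le4K(N+1)\sigma$ for neighbouring sound cubes $q,q'$.

Secondly, we pass to large distances. A row of cubes parallel to an axis has volume $O(\sigma^{d-1})$. So the rows containing a cube that is not sound have total volume $o(1)$. Join $x,x'\in U$ by changing one coordinate at a time. If $(x,x')$ is uniformly distributed on $U\times U$, each corner of this path is uniformly distributed on $U$. Thus, for all pairs outside a set of measure $o(1)$, both endpoints are regular and the path runs through sound cubes only. For these pairs

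$$\operatorname{dist}(\hat\xi(x),\hat\xi(x'))\le C_0\big(\operatorname{dist}(x,x')+\sigma\big),\tag{7}$$

where $C_0$ depends only on $X$, $Y$ and $K$.

Finally, consider the measures $\pi_\sigma=\sigma^{-d}\mathbf 1_A\,dx\,d\xi$. Their marginal densities are at most $C$, and at least $c$ outside sets of vanishing volume. A subsequence converges weakly to a measure $\pi$ whose support projects onto both $X$ and $Y$. For $\delta>0$ take the open set of pairs $((x,\xi),(x',\xi'))$ with $x,x'\in U$ and

$$\operatorname{dist}(\xi,\xi')>C_0\operatorname{dist}(x,x')+\delta .$$

By (i) and (7) its $\pi_\sigma\otimes\pi_\sigma$-measure tends to zero. It is therefore disjoint from $\operatorname{supp}\pi\times\operatorname{supp}\pi$.

So the support of $\pi$ is the graph of a map $\Psi$ that is $C_0$-Lipschitz on each $U$, and hence on $X$. Definition 4 is symmetric in $X$ and $Y$, so the same support is also the graph of a Lipschitz map from $Y$ to $X$. This map is $\Psi^{-1}$. Weak convergence gives $\int\operatorname{dist}(\xi,\Psi(x))\,d\pi_\sigma\to0$. Together with (i) and the lower bound on the marginals this proves the theorem. $\square$

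We now have all that is needed for the ordering theorem.

**Theorem 7** *Let $d\ge2$, let $X$ and $Y$ be diffeomorphic, and let $(h,\kappa)$ be tuned. There is $L_0\ge1$ such that the following holds for every $L\ge L_0$. Any sequence of states with $\sigma\to0$ and $E\le\inf E+o(\sigma)$ has a subsequence with these properties.*

*(i) Ordering. The weights $m$ converge in $L^1(X)$ to a bi-Lipschitz homeomorphism $\Psi:X\to Y$, whose constants do not depend on the sequence.*

*(ii) Magnification. For all $Z\subset Y$ we have $\operatorname{vol}\Psi^{-1}(Z)=\int_Z\nu\,d\xi$, where*

$$\nu=r_0^{-d}\,p^{d/(d+2)}\,R\big(h-\kappa r_0^2\,p^{-2/(d+2)}\big)^d .$$

*(iii) Winner-takes-all. For $\xi$ outside a set of vanishing probability, $A_\xi$ differs by volume $o(\sigma^d)$ both from a single ball of radius $\sigma\rho(\xi)$ and from the set $\{x:s(x,\xi)>-b(\xi)\}$ of most strongly driven neurons.*

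*If $p$ is uniform and $X$ and $Y$ are isometric up to a scale factor, one can take $L_0=1$.*

**Proof** Put $E_0=-\int_Y\Phi(g)\,p\,d\xi-V\operatorname{vol}X$. We first construct a state of energy $E_0+O(\sigma^2)$.

By Moser's theorem [18], two smooth positive densities of equal total mass on a closed connected manifold are related by a diffeomorphism. So there is a diffeomorphism $\Psi_0:X\to Y$ that carries $dx$ to $\nu\,d\xi$. Let

$$m=\Psi_0,\qquad A_\xi=B\big(\Psi_0^{-1}(\xi),\sigma\rho(\xi)\big).$$

Let $H$ be the derivative of $\Psi_0^{-1}$ at $y=\Psi_0(x)$. Define $\Lambda(x)$ to be $(r(y)/\rho(y))^2H^{\mathsf T}H$ on the tangent space at $y$, and $L$ times the identity on the normal space. The tangential part has determinant $1$, because $|\det H|=\nu(y)$. Let $L_0$ be the maximum over $x$ of its largest eigenvalue. For $L\ge L_0$ these weights lie in $\Theta$. In the special case at the end of the statement, $\nu$ is constant and $\Psi_0$ can be the similarity, so that $L_0=1$.

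The stimulus $\exp_y(\sigma z)$ belongs to $A^x$ exactly when $|Hz|<\rho(y)+O(\sigma)$, that is, when $\|z\|<r(y)+O(\sigma)$. So (3) and parts (c) of Lemmas 2 and 3 give $E=E_0+O(\sigma^2)$.

The states in the theorem therefore satisfy $E\le E_0+o(\sigma)$. Parts (a) of the lemmas provide points $\hat x(\xi)$ and $\hat\xi(x)$ with

$$\begin{aligned}
\Delta_1(\xi)&:=\Phi(g(\xi))+C\sigma^2-G_{g(\xi)}(A_\xi)\ge c\,|A_\xi\setminus B(\hat x(\xi),T\sigma)|_\sigma,\\
\Delta_2(x)&:=V+C\sigma^2-J_{\theta(x)}(A^x)\ge c\,|A^x\setminus B(\hat\xi(x),T\sigma)|_\sigma .
\end{aligned}$$

Here $\hat\xi(x)$ is a measurably chosen maximiser of $s_{\theta(x)}$. After increasing $T$ by one, $\hat x(\xi)$ can be taken to be the first suitable point of a finite $\sigma$-dense set, so it is measurable too. By (3),

$$\int_Y\Delta_1\,p\,d\xi+\int_X\Delta_2\,dx=E-E_0+O(\sigma^2)\le\sigma\varepsilon^2$$

for some positive $\varepsilon\to0$.

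Let $A'$ consist of the pairs in $A$ with $\operatorname{dist}(x,\hat x(\xi))<T\sigma$ and $\operatorname{dist}(\xi,\hat\xi(x))<T\sigma$. Then $A\setminus A'$ has measure at most $C\sigma^{d+1}\varepsilon^2$. By Markov's inequality, outside sets of stimuli and neurons of volume $O(\sigma\varepsilon)$ we have $\Delta_1\le\varepsilon$ and $\Delta_2\le\varepsilon$, and the slices of $A\setminus A'$ have volume at most $\varepsilon\sigma^d$. Parts (b) of the lemmas now show that $A'$ is $K$-round, with $K$ independent of the sequence.

Theorem 6 gives $\hat\xi\to\Psi$. Since $m$ is bounded and $|m-\hat\xi|=o(\sigma)$ outside a set of vanishing volume, (i) follows.

For (ii), let $f$ be continuous on $Y$ and consider

$$\frac1{\omega\sigma^d}\int_{A'}f(\xi)\,r(\xi)^{-d}\,dx\,d\xi .$$

The scaled volumes of the slices of $A'$ are bounded. Outside the exceptional sets, $|A'_\xi|_\sigma=\omega\rho(\xi)^d+o(1)$ and $|A'^x|_\sigma=\omega r(\hat\xi(x))^d+o(1)$. Integrating first over $x$ gives the limit $\int_Yf\nu\,d\xi$. Integrating first over $\xi$ gives the limit $\int_Xf(\Psi(x))\,dx$. This proves (ii).

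The first claim of (iii) is Lemma 2(b). For the second, let $A''=\{(x,\xi):b(\xi)+s(x,\xi)>0\}$. Its slice at $x$ lies in $B(\hat\xi(x),T\sigma)$, so Lemma 3(b) shows that $A'\triangle A''$ has measure $o(\sigma^d)$. The same then holds for $A\triangle A''$, and Markov's inequality in $\xi$ completes the proof. $\square$

As $\kappa\to0$ the magnification becomes proportional to $p^{d/(d+2)}$, Zador's density for optimal quantisation [19]. The proof of (i) used only the bound $E\le E_0+o(\sigma)$. So if $d\ge2$ and $X$ and $Y$ are not homeomorphic, then $\inf E\ge E_0+c\sigma$ for small $\sigma$, in contrast to $\inf E=E_0+O(\sigma^2)$ in Theorem 7.

The condition $d\ge2$ cannot be dropped. Let $X$ and $Y$ be closed curves with $p$ uniform, so that $\rho$ and $r$ are constant. Cut each curve into $\lceil\operatorname{vol}X/(2\sigma\rho)\rceil$ equal arcs. Their half-lengths are $\sigma\rho+O(\sigma^2)$ and $\sigma r+O(\sigma^2)$. Pair the arcs by *any* permutation. Let each neuron respond to the partner of its own arc, with $m$ at the midpoint of that partner and $\Lambda$ the identity. Lemmas 2 and 3 hold for $d=1$ and show that this state has energy $\inf E+O(\sigma^2)$, however scrambled it is. These blocks resemble the columns found in [8].

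It remains to connect the minima with a learning process. Divide $X$ into small cells of equal volume, each containing one neuron, and $Y$ into small cells of equal probability, each containing one training stimulus. States of this finite network are identified with piecewise constant states. Let $E^\sharp$ be the Riemann sum for $E$. An epoch of learning at noise level $1/\beta$ is a step of the Gibbs sampler [20]:

1. Given the weights, the responses are drawn with probability proportional to $e^{-\beta E^\sharp}$. For each stimulus separately, this is the equilibrium of the field under asynchronous updating with a logistic firing probability.
2. Given the responses, each neuron draws its weights with density proportional to $e^{-\beta E^\sharp}$, relative to a fixed probability measure of full support on $\Theta$.

For $L=1$ and the uniform measure, the second phase moves each responding neuron to the mean of its stimuli plus gaussian noise, conditioned on staying in the allowed ball.

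**Corollary 8** *Under the assumptions of Theorem 7, with $L\ge L_0$, let $\delta>0$. Choose $\sigma$ small enough, then the cell diameters small enough, and then $\beta$ large enough. From any initial weights, almost surely, the following holds in a long-run fraction at least $1-\delta$ of the epochs: $m$ is within $\delta$ in $L^1$ of a homeomorphism from $X$ to $Y$ with the bi-Lipschitz constants of Theorem 7.*

**Proof** For small $\sigma$ every state with $E\le\inf E+4\sigma^2$ has the stated property, since a sequence of counterexamples would contradict Theorem 7. Fix such a $\sigma$.

As the cells shrink, $E^\sharp-E\to0$ uniformly. Every state is a limit in measure of piecewise constant states, and $E$ is continuous under such limits. So for small cells $E\le E^\sharp+\sigma^2$ and $\min E^\sharp\le\inf E+2\sigma^2$.

The function $E^\sharp$ is continuous on a compact space and the reference measure has full support. For large $\beta$ the Gibbs measure therefore gives mass at least $1-\delta$ to $\{E^\sharp\le\min E^\sharp+\sigma^2\}$. This measure is invariant under both phases. The transition density of one epoch is bounded below, so Doeblin's condition holds and the ergodic theorem applies from every initial state. $\square$

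In conclusion, a narrow lateral inhibition field with adaptive receptive fields has ordered ground states on closed manifolds of dimension at least two, whenever field and stimulus space are diffeomorphic. The result concerns states of nearly minimal energy. It does not exclude disordered local minima, and Corollary 8 gives no useful bound on the time that noise needs to escape from them. Three questions remain for further work. The first is the on-line learning rule without added noise. The second is fields with a boundary, where one expects the boundary layer to cost as much energy as a tear. The third is continuous activation functions, for which Theorem 6 could be applied to level sets of the activity if a splitting like (3) can be found.
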